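\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\ATT}{\mathrm{ATT}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Gs}{\mathcal{G}^*}
\newcommand{\Gb}{\bar{\mathcal{G}}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\indep}{\perp\!\!\!\perp}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]

\title{\textbf{Same Rule, Same Input: A Short Proof of Identification with Close Comparison Groups}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Callaway, Dyal, Sant'Anna, and Tsyawo (2025). The theorem concerns an untreated group whose last pre-treatment outcome has the same distribution as that of the treated group. A post-treatment difference in means against such a group equals the average treatment effect on the treated under difference-in-differences, lagged outcome unconfoundedness, or change-in-changes. It can fail to do so under interactive fixed effects or latent unconfoundedness. We obtain the three positive cases from one substitution into three identities, and the two negative cases from a one-line model. We also give a direct proof of the accompanying limit theorem, which needs none of the original eight lemmas and, under any of the three strategies, weaker conditions on the kernel and bandwidth.
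\end{abstract}

\section{Introduction}

Panel data methods for causal inference differ in how they correct for pre-treatment differences between groups, and applied researchers seldom know which correction is right. \citet{CDST}, henceforth CDST, show that the choice can sometimes be avoided. Their central result, Theorem 1, concerns \emph{close comparison groups}: untreated groups that match the treated group's outcome distribution just before treatment. Comparing post-treatment means with such a group identifies the average treatment effect on the treated ($\ATT$) under any one of three non-nested strategies.

CDST's proof is elementary, but it transforms the difference in means into the $\ATT$ separately for each strategy, through chains of six, eight, and six equalities. The change-in-changes chain passes to and from a uniform random variable, using the probability integral transform and its inverse twice each.

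In this paper, we replace these derivations by one observation. In every group, the mean or the quantiles of the untreated post-treatment outcome can be written as a \emph{rule} applied to an \emph{input} that depends only on the pre-treatment distribution. Each strategy says that one such rule is common to the groups. Closeness says that the input is common. The outputs are therefore equal. The identities for difference-in-differences and lagged outcomes are facts that CDST also use. The identity for change-in-changes is pointwise, so that case now involves no auxiliary random variable and no change of variables inside an expectation.

We add two things. First, our counterexample for the negative half of the theorem satisfies the rank and injectivity conditions that CDST attach to their latent variable models. Second, we shorten the proof of their other theorem, on asymptotic normality. All close comparison groups have the same post-treatment mean, so errors in the weights placed on them do not matter to first order, and the limit follows from Slutsky's theorem.

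\subsubsection*{Related Work}

The theorems, the framework, and the estimator are due to CDST, and theirs are the only earlier proofs we know of. Their Remark 3.1 explains informally that each strategy has a correction term that vanishes for close groups. Our counterexample is a recentered version of their linear trend example. Earlier, \citet[Lemma 1 and the discussion after it]{DL} observed that the difference-in-differences and lagged outcome estimands coincide when the pre-treatment distributions agree.

The view of change-in-changes as a map from pre-treatment to post-treatment outcomes that is shared across groups comes from \citet{AI}. \citet[Remark 2]{ST} restate it as saying that the distortion between the two groups' distributions is the same in both periods, which is close in spirit to our use of it. \citet[Example 3]{GR} set the three strategies side by side as routes to one target.

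Finally, it is a classical fact from minimum distance estimation that only the limit of an estimated weight matters when the quantities being weighted are correctly centered \citep{NM}. We apply that idea to CDST's estimator. None of the results cited here is used in our proofs.

\section{Setup}

\subsection{Notation and Assumptions}

There are $T$ periods. Each unit belongs to a group $G$ in a finite set $\mathcal{G}$, with $p_g=\P(G=g)>0$. Its observed outcome $Y_t$ is the potential outcome under the treatment path it receives. The following assumptions restate those of CDST, with the same numbering.

\begin{assumption}[Sampling]\label{a:1}
Groups, treatments, and outcomes are observed in all periods for $n$ i.i.d.\ units. Each outcome has a continuous distribution function.
\end{assumption}

\begin{assumption}[Treatment and Groups]
The treatment path is a function of $G$, and nobody is treated in period 1.
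\end{assumption}

\begin{assumption}[No Anticipation]
Potential outcomes in period $t$ depend on the treatment path only through its first $t$ entries.
\end{assumption}

\begin{assumption}[Single Treated Group]\label{a:4}
Group 1 is the only group that is ever treated.
\end{assumption}

Let $t^*\geq 2$ be the first period in which group 1 is treated, and let $\Gb=\mathcal{G}\setminus\{1\}$. Write $Y_t(0)$ for the never-treated potential outcome and $Y_t(1)$ for the potential outcome under group 1's path. Both are taken to be integrable at $t=t^*$. We abbreviate
\[
X=Y_{t^*-1}(0),\qquad Z=Y_{t^*}(0),\qquad \E_k[\,\cdot\,]=\E[\,\cdot\mid G=k].
\]
Within group $k$, let $F_k$ be the distribution function of $X$ and let $Q_k$ be the quantile function of $Z$. The assumptions imply that $X=Y_{t^*-1}$ in every group, so each $F_k$ is continuous. They also imply that $Z=Y_{t^*}$ in every group in $\Gb$.

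\subsection{Target Parameter and Estimand}

The target is $\ATT=\E_1[Y_{t^*}(1)-Y_{t^*}(0)]$. The close comparison groups form the set
\[
\Gs=\{g\in\Gb: F_g=F_1\}.
\]
For any weights $w(g)$ that sum to one over $\Gs$, define
\[
\tau_g=\E_1[Y_{t^*}]-\E_g[Y_{t^*}],\qquad \tau=\sum_{g\in\Gs}w(g)\,\tau_g .
\]

\subsection{Five Identification Strategies}

We keep CDST's labels for the conditions that define each strategy.

\medskip
\noindent\textit{\bfseries Strategy 1: Difference-in-Differences.}
(DiD-1) The mean change $\E_k[Z-X]$ is finite and does not depend on $k$.

\medskip
\noindent\textit{\bfseries Strategy 2: Lagged Outcome Unconfoundedness.}
(LOU-1) $Z\indep G\mid X$.

\medskip
\noindent\textit{\bfseries Strategy 3: Change-in-Changes.}
(CiC-1) $Q_1(F_1(x))=Q_g(F_g(x))$ for every $g\in\mathcal{G}$ and every $x$ in the support of $F_1$.

\medskip
\noindent\textit{\bfseries Strategy 4: Interactive Fixed Effects.}
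(IFE-1) $Y_t(0)=\theta_t+\eta+\lambda'f_t+e_t$, where $\theta_t$ and $f_t$ are nonrandom, $\eta$ and $\lambda$ are time-invariant unit characteristics, and $\E[e_t\mid G]=0$. An optional rank condition (IFE-2*) asks that the vectors $(1,f_t')$ with $t<t^*$ span the same space as those with $t\leq T$.

\medskip
\noindent\textit{\bfseries Strategy 5: Latent Unconfoundedness.}
(Lat.~Unc.-1) $Y_t(0)=h_t(\xi)+e_t$, where $\xi$ is a time-invariant latent vector and $e_t\indep G\mid\xi$. (Lat.~Unc.-2) The map $\xi\mapsto(h_1(\xi),\dots,h_{t^*-1}(\xi))$ is injective.

\medskip
CDST also list overlap conditions for Strategies 2 and 3. Neither their proof nor ours uses them.

\section{Identification with Close Comparison Groups}

This section states CDST's main theorem and explains the argument for it.

\begin{theorem}[CDST, Theorem 1]\label{t:1}
Let Assumptions \ref{a:1}--\ref{a:4} hold and let $\Gs$ be non-empty. Under (i) difference-in-differences, (ii) lagged outcome unconfoundedness, or (iii) change-in-changes, $\tau_g=\ATT$ for every $g\in\Gs$, and hence
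\[
\tau=\ATT .
\]
Under (iv) interactive fixed effects or (v) latent unconfoundedness, this equality can fail.
\end{theorem}

The proof is in Appendix \ref{app:1}. The bias of $\tau_g$ is $\E_1[Z]-\E_g[Z]$, so treated outcomes can be set aside at the start. The three strategies then differ only in which rule they declare common to the groups: adding the mean change, averaging the regression of $Z$ on $X$, or sending each quantile of $X$ to the same quantile of $Z$. Each rule acts on the distribution of $X$ alone.

The negative half reflects the fact that latent variable models supply no such rule. Two groups with different trends can cross in period $t^*-1$ and then move apart.

\begin{remark}[What the proof uses]
The argument involves only the pair of groups $1$ and $g$, so different close groups may be justified by different strategies. Continuity is needed only for $X$, and only in case (iii), where it cannot be dropped. For example, let $X=0$ in both groups, and let $Z$ be uniform on $[0,1]$ in one group and on $[1/2,1]$ in the other. CiC-1 reduces to $Q_1(1)=Q_g(1)$, which holds, but the means differ.
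\end{remark}

\begin{remark}[Distributional effects]
In case (iii), the proof shows that $Z$ has the same distribution in groups $1$ and $g$. Applying the argument for case (ii) to $\ind{Z\leq z}$ gives the same conclusion there.
\end{remark}

\begin{remark}[The counterexample]
CDST's two-period example is not checked against IFE-2* or Lat.~Unc.-2. Ours has three periods and satisfies both. Deleting its first period gives a two-period example satisfying IFE-1 and Lat.~Unc.-1. Its degenerate features are inessential: adding independent standard normal noise to $\lambda$ and to each $e_t$ leaves the argument unchanged.
\end{remark}

\section{Estimation and Inference}

In this section, we turn to CDST's second theorem, which is not needed for Theorem \ref{t:1}. Let $\widehat p_g$ be the sample share of group $g$, and let $\bar Y_g$ be its sample mean of $Y_{t^*}$. Let $\widehat d_g$ estimate a pre-treatment distance $d_g\geq0$ between groups $g$ and $1$. Given a kernel $K$ and a bandwidth $h_n$, put $K_g=K(\widehat d_g/h_n)$. CDST's estimators, with $g$ ranging over the untreated groups, are
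\[
\widehat{\ATT}=\bar Y_1-\frac{\sum_{g\in\Gb}\widehat p_gK_g\bar Y_g}{\sum_{g\in\Gb}\widehat p_gK_g},
\qquad
\widehat{\mathcal{G}}^*=\{g\in\Gb:K_g>0\}.
\]
Their values when a group is empty or the denominator vanishes are immaterial.

\begin{assumption}[Regularity]\label{a:5}
$\Gs$ is non-empty and $\E[Y_{t^*}^2]<\infty$.
\end{assumption}

\begin{assumption}[Distances]\label{a:6}
For each $g\in\Gb$, $\widehat d_g-d_g=O_p(n^{-1/2})$, and $d_g=0$ if and only if $g\in\Gs$.
\end{assumption}

\begin{assumption}[Kernel and Bandwidth]\label{a:7}
$K$ vanishes outside $[-1,1]$, is continuous at $0$, and has $K(0)>0$. The bandwidth satisfies $h_n\to0$ and $\sqrt n\,h_n\to\infty$.
\end{assumption}

These conditions are implied by CDST's Assumptions 5--9. CDST state rates in terms of the smallest group size, which is of order $n$. Write $p_*=\P(G\in\Gs)$, $\mu_1=\E_1[Y_{t^*}]$, and $\mu_*=\E[Y_{t^*}\mid G\in\Gs]$.

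\begin{theorem}[cf.\ CDST, Proposition 4 and Theorem 2]\label{t:2}
Under Assumptions \ref{a:1}--\ref{a:7}, $\P(\widehat{\mathcal{G}}^*=\Gs)\to1$ and $\widehat{\ATT}\xrightarrow{p}\mu_1-\mu_*$. Suppose in addition that either
\begin{itemize}
\item[(a)] $\tau_g=\ATT$ for every $g\in\Gs$; or
\item[(b)] $\mu_1-\mu_*=\ATT$, $K$ is symmetric and twice continuously differentiable near $0$, and $\sqrt n\,h_n^2\to\infty$.
\end{itemize}
Then
\[
\sqrt n\,\big(\widehat{\ATT}-\ATT\big)=\frac1{\sqrt n}\sum_{i=1}^n\psi_i+o_p(1)\xrightarrow{d}\mathcal{N}(0,V),
\]
where
\begin{align*}
\psi_i&=\frac{\ind{G_i=1}}{p_1}(Y_{it^*}-\mu_1)-\frac{\ind{G_i\in\Gs}}{p_*}(Y_{it^*}-\mu_*),\\
V&=\frac{\Var(Y_{t^*}\mid G=1)}{p_1}+\frac{\Var(Y_{t^*}\mid G\in\Gs)}{p_*}.
\end{align*}
\end{theorem}

The proof is in Appendix \ref{app:2}. Case (b) is CDST's theorem. Their statement leaves the condition $\mu_1-\mu_*=\ATT$ implicit, but their proof uses it, and the estimator is inconsistent without it. Case (a) holds under any of strategies (i)--(iii), by Theorem \ref{t:1}. In that case, the kernel need not be symmetric or differentiable, and the bandwidth may shrink faster than CDST allow.

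The proof uses the definition of $\Gs$ only through Assumption \ref{a:6} and condition (a) or (b). It therefore also covers CDST's other notions of closeness. As in CDST, the limit is taken under a fixed data generating process.

\section{Conclusion}

The robustness of close comparison groups has a single source. Each of the three strategies asserts that groups share a rule acting on the pre-treatment distribution, and close groups share that distribution. This proves the positive half of CDST's main theorem, and a pair of crossing trends proves the negative half. The resulting equality of means across close groups also reduces the large sample theory to one algebraic identity and the central limit theorem.

\appendix

\section{Proofs}

\subsection{Identification Proof}\label{app:1}

\begin{proof}[\textbf{Proof of Theorem \ref{t:1}}]
\underline{\textit{Cases (i)--(iii).}} Fix $g\in\Gs$. Since $\tau_g-\ATT=\E_1[Z]-\E_g[Z]$, we must show that $Z$ has the same mean in groups $1$ and $g$.

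Write $F=F_1=F_g$. For $0<u<1$, let $x_u$ be the smallest solution of $F(x)=u$. It exists because $F$ is continuous, and it lies in the support of $F$ because $F(x)<F(x_u)$ for all $x<x_u$. For $k\in\{1,g\}$, linearity, iterated expectations, and the definition of $x_u$ give
\begin{align*}
\E_k[Z]&=\E_k[Z-X]+\int x\,dF(x), \tag{i}\\
\E_k[Z]&=\int \E_k[Z\mid X=x]\,dF(x), \tag{ii}\\
Q_k(u)&=Q_k\big(F_k(x_u)\big). \tag{iii}
\end{align*}
Line (i) is needed only under DiD-1, which makes $X$ integrable. Under DiD-1, LOU-1, or CiC-1, the right-hand side of the corresponding line does not depend on $k$. So $Z$ has the same mean, or the same quantile function and hence the same mean, in the two groups. Thus $\tau_g=\ATT$, and averaging over $g$ gives $\tau=\ATT$.

\medskip
\noindent\underline{\textit{Cases (iv) and (v).}} Take $T=t^*=3$. Let $\eta\sim\mathcal{N}(0,1)$ be independent of $G$, let $\lambda=\ind{G=1}$, and set
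\[
Y_t(1)=Y_t(0)=\eta+(t-2)\lambda .
\]
With i.i.d.\ sampling, Assumptions \ref{a:1}--\ref{a:4} hold. So do IFE-1 and Lat.~Unc.-1, with $\theta_t=e_t=0$, $f_t=t-2$, and $\xi=(\eta,\lambda)$. The linear map $(\eta,\lambda)\mapsto(\eta-\lambda,\eta)$ giving the first two outcomes is invertible, so IFE-2* and Lat.~Unc.-2 hold as well. Since $X=\eta$, every untreated group is close. Since $Y_3=\eta+\ind{G=1}$, we have $\tau=1$, whereas $\ATT=0$.
\end{proof}

\subsection{Estimation and Inference Proof}\label{app:2}

\begin{proof}[\textbf{Proof of Theorem \ref{t:2}}]
For $g\in\Gb\setminus\Gs$, we have $\widehat d_g/h_n\xrightarrow{p}\infty$, so $K_g=0$ with probability tending to one. For $g\in\Gs$, we have $\widehat d_g/h_n=O_p\big(1/(\sqrt n\,h_n)\big)=o_p(1)$, so $K_g\xrightarrow{p}K(0)>0$. There are finitely many groups. Hence, with probability tending to one, $\widehat{\mathcal{G}}^*=\Gs$ and
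\[
\widehat{\ATT}=\bar Y_1-\sum_{g\in\Gs}a_g\,\widehat p_g\bar Y_g,
\qquad\text{where}\quad
a_g=\frac{K_g}{\sum_{j\in\Gs}\widehat p_jK_j}\xrightarrow{p}\frac1{p_*}.
\]
The law of large numbers now gives $\widehat{\ATT}\xrightarrow{p}\mu_1-\mu_*$.

Under either (a) or (b), $\ATT=\mu_1-\mu_*$. Define
\[
S_1=\frac1{\sqrt n}\sum_{i=1}^n\ind{G_i=1}(Y_{it^*}-\mu_1),\qquad
S_g=\frac1{\sqrt n}\sum_{i=1}^n\ind{G_i=g}(Y_{it^*}-\mu_*)\quad(g\in\Gs).
\]
Because $\sum_{g\in\Gs}a_g\widehat p_g=1$, with probability tending to one,
\begin{equation}\label{e:key}
\sqrt n\,\big(\widehat{\ATT}-\ATT\big)=\frac{S_1}{\widehat p_1}-\sum_{g\in\Gs}a_gS_g .
\end{equation}
Replacing $\widehat p_1$ by $p_1$ and each $a_g$ by $1/p_*$ turns the right-hand side into $n^{-1/2}\sum_i\psi_i$. We show that this replacement costs $o_p(1)$. The summands of $S_1$ are centered with finite variance, so $S_1=O_p(1)$, which handles the first term.

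Under (a), every close group has mean $\mu_*$. Each $S_g$ is therefore $O_p(1)$ for the same reason, which handles the second term.

Under (b), $K'(0)=0$, so for $g\in\Gs$,
\[
K_g-K(0)=O_p\big(1/(nh_n^2)\big)=o_p(n^{-1/2}).
\]
Hence $a_g=1/\widehat p_*+o_p(n^{-1/2})$, where $\widehat p_*=\sum_{j\in\Gs}\widehat p_j$. Each $S_g$ is $O_p(\sqrt n)$, and $\sum_{g\in\Gs}S_g$ is $O_p(1)$ because its summands are centered. Therefore
\[
\sum_{g\in\Gs}a_gS_g=\frac1{\widehat p_*}\sum_{g\in\Gs}S_g+o_p(1)=\frac1{p_*}\sum_{g\in\Gs}S_g+o_p(1).
\]

In both cases, \eqref{e:key} equals $n^{-1/2}\sum_i\psi_i+o_p(1)$. The two terms of $\psi_i$ have mean zero and are never nonzero together, so $\Var(\psi_i)=V$. The central limit theorem completes the proof.
\end{proof}

\end{document}
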